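# STOCHASTICALLY BOUNDED REGRET IN REVENUE MANAGEMENT UNDER ARBITRARY STATIONARY DEMAND

Claude

*Autonomous unpublished manuscript*

Cooper (2002) proved that an allocation taken from one linear program loses $o(k)$ revenue in a network problem of size $k$ whenever total demand obeys a law of large numbers. We show that for stationary demand the normalization by $k$ can be dropped. One deterministic policy, given no information about the law of demand, has regret against hindsight that is bounded in probability for every stationary arrival process of finite intensity. No independence, mixing, ergodicity, or nondegeneracy is assumed. If arrival counts also have an $L\log L$ moment and capacity is proportional to $k$, the expected regret divided by $k$ is summable along $k=1,2,4,\dots$. This is best possible in the worst case, even for policies that know the law. We also find the exact worst-case order of expected regret under moment conditions. A safeguarded version of the policy, which is given the mean demand, retains Cooper's theorem under his original hypothesis.

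## 1. INTRODUCTION

A seller of perishable capacity must decide, one request at a time, which products to sell. Optimal policies for networks of resources can rarely be computed. Policies are therefore derived from a linear program (LP) in which demand is replaced by a forecast, and they are judged by their behavior when capacity and demand are multiplied by a large factor $k$.

Cooper (2002, Propositions 1 and 2) analyzed the policy that uses the LP solution as a fixed allocation. He showed that its revenue, divided by $k$, converges in distribution to the LP value, and that its expected revenue is asymptotically optimal. His hypothesis is only that total demand, divided by $k$, converges to its mean. His theorem gives no rate. For Poisson demand, the loss of such policies is $O(\sqrt k)$ (Gallego and van Ryzin 1997).

Later work lowered the loss by asking more of the demand process. Reiman and Wang (2008) obtained $o(\sqrt k)$, and Jasin and Kumar (2012) obtained a bounded expected loss for nondegenerate LPs. Nondegeneracy was removed by Arlotto and Gurvich (2019) for one resource, and by Bumpensanti and Wang (2020) and Vera and Banerjee (2021) for networks. Vera and Banerjee (2021) and Banerjee and Freund (2025) allow dependent arrivals, provided that future demand concentrates quickly around a known forecast. When the law is unknown, expected regret is bounded for independent arrivals (Xie et al. 2025, Li et al. 2024), and Li and Zhang (2026) obtain such a bound with a first-order method for a more general arrival model. Balseiro et al. (2023) treat mixing inputs, with bounds of order at least $\sqrt k$. Jiang (2023) and Cetin et al. (2025) approximate the optimal policy under strong correlation, given the law or a simulator.

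None of these bounded-regret theorems can extend to all stationary demand. We show in §5 that the expected regret of every policy can be almost linear in $k$, even with bounded arrival counts and Cooper's hypothesis in force. We determine what does hold in that generality. Write $L^{(k)}$ for the hindsight LP value minus the revenue of our policy.

1. For every stationary arrival process of finite intensity, $L^{(k)}$ is bounded in probability, uniformly in $k$ and in the capacities (Proposition 2). Each class may also follow its own known booking curve, with density bounded above and away from zero.

2. For every stationary process whose counts have an $L\log L$ moment, with flat booking curves and capacity $kc$,
$$\sum_{i\ge0}2^{-i}\,EL^{(2^i)}<\infty$$
(Proposition 4). Conversely, every summable sequence is, up to a constant and for large $i$, a lower bound on $2^{-i}EL^{(2^i)}$ for all policies under some such process (Proposition 5).

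3. Suppose the booking curves are known as in item 1, and that the $p$th central moment of demand over a stretch of length $s$ is $O(s^{pH})$. Then the worst-case optimal expected regret has order $1$, $\log k$, or $k^{1-p(1-H)}$, according as $p(1-H)$ is above, equal to, or below one (Propositions 3 and 5). The policy attains it without knowing $p$, $H$, or the demand rates.

The first two results are our main contribution. To our knowledge, neither was previously known for any policy. Under Cooper's hypothesis alone we obtain only his conclusions, and for these the policy must be given the mean demand (Corollary 1).

Several ingredients come from earlier work. Taking whichever of acceptance and rejection has more weight in the LP solution is the rule of Arlotto and Gurvich (2019) and Vera and Banerjee (2021). Li et al. (2024) run that rule between infrequent reviews placed near both ends of the horizon. Predicting an interval from the preceding one, and telescoping the errors over scales, is due to Drucker (2013); see also Qiao and Valiant (2019). That argument sums squared forecast errors, whereas the LP value responds to errors at first order. Our main step is a convex potential whose increments bound the regret itself.

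The model is in §2 and the policy in §3. Upper bounds are proved in §4 and lower bounds in §5, and §6 concludes.

## 2. PROBLEM FORMULATION

There are $m$ resources with capacity vector $c>0$, and $n$ classes with fares $f_j>0$. A class $j$ sale uses column $j$ of a nonnegative matrix $A=(a_{ij})$, which has no zero column. The horizon is $(0,1]$. The vector $D(B)$ counts the finitely many requests in a time set $B$, and $D(t)\equiv D((0,t])$. Simultaneous requests are handled one after another.

A policy $\pi$ accepts or rejects each request using only the demand up to that time. Its sales $N^\pi$ must satisfy $AN^\pi\le c$. Its revenue is $R^\pi\equiv f\cdot N^\pi$, and $v\equiv\sup_\pi ER^\pi$. Let
$$V(c,d)\equiv\max_x\{f\cdot x: Ax\le c,\ 0\le x\le d\}.\tag{1}$$
The *regret* is $L^\pi\equiv V(c,D(1))-R^\pi$. It is nonnegative for every policy, so
$$0\le v-ER^\pi\le EL^\pi.\tag{2}$$

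The $k$th problem, for real $k\ge1$, has capacity $kc$ and demand $D^{(k)}$. Its other quantities also carry the superscript $(k)$. Cooper's hypothesis is that, for a mean vector $\mu\ne0$,
$$k^{-1}D^{(k)}(1)\xrightarrow{\mathcal D}\mu.\tag{3}$$
We write $\beta\equiv V(c,\mu)$.

The policy takes as input *booking curves* $b_1,\dots,b_n$. These are probability measures on $(0,1]$ with densities in $[\gamma,1/\gamma]$ for some $\gamma\in(0,1]$. The curves are *flat* if $b_j(B)$ is the length $|B|$, in which case $\gamma=1$.

Let $\xi=(\xi_1,\dots,\xi_n)$ be a point process on $\mathbb R$ whose law is shift invariant, with finite intensity $\lambda\equiv E\xi(0,1]$. We say that demand is *generated by* $\xi$ if
$$D_j^{(k)}(t)=\xi_j\big(0,\ k\,b_j((0,t])\big].$$
With flat curves, this is one stationary stream observed for $k$ units of time. Dependence across time and classes is unrestricted. Stationary discrete-time demand is included by giving the periods a uniform random offset.

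By Birkhoff's ergodic theorem, there is a shift-invariant random vector $\Lambda$, with $E\Lambda=\lambda$, such that almost surely
$$s^{-1}\xi(0,s]\to\Lambda\quad\text{and}\quad s^{-1}\xi(-s,0]\to\Lambda\qquad(s\to\infty).\tag{4}$$
It is the conditional mean of $\xi(0,1]$ given the invariant events. Condition (3) holds exactly when $\Lambda=\mu$ almost surely. We allow $\Lambda$ to be random.

Throughout, $\|\cdot\|$ is the maximum norm. The letter $C$ denotes constants that depend only on $A$, $f$, and $\gamma$.

## 3. THE POLICY

Let $x(c,d)$ be the lexicographically largest optimal solution of (1), and put
$$g_j(c,d)\equiv2x_j(c,d)-d_j.$$
This is the number of class $j$ requests that the LP accepts minus the number it rejects. Clearly $|g_j(c,d)|\le d_j$ and $g_j(kc,kd)=kg_j(c,d)$. The next lemma is a form of the standard Lipschitz property of linear programs (see Mangasarian and Shiau 1987).

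**LEMMA 1.** *For each $c$ and $j$ there is a finite family $\mathcal L_j$ of affine functions, whose number and linear parts depend only on $A$, with the following property. For all $d,d'\ge0$ there are $\ell\in\mathcal L_j$ and a point $d''$ on the segment from $d$ to $d'$ such that*
$$|\ell(d'')|\le d''_j\quad\text{and}\quad|g_j(c,d)-g_j(c,d')|\le|\ell(d)-\ell(d')|.$$
*In particular, $|g_j(c,d)-g_j(c,d')|\le K\|d-d'\|$ for some $K\ge1$ depending only on $A$.*

PROOF. By duality, the value of a bounded LP is continuous over its feasible right-hand sides. Apply this to (1), and then to the programs that successively maximize $x_1,\dots,x_n$ while retaining the previous optima. It follows that $x(c,\cdot)$ is continuous.

The point $x(c,d)$ is a vertex, so it is determined by $n$ linearly independent tight constraints. Each choice of $n$ independent constraint rows gives an affine formula in $d$ for $2x_j-d_j$. Let $\mathcal L_j$ consist of these formulas.

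On a segment, two members of $\mathcal L_j$ either coincide or meet at most once. By continuity, the segment splits into finitely many pieces, on each of which $g_j(c,\cdot)$ equals one member. Take the piece with the largest absolute slope, and let $d''$ be any point in it. □

**The forecast.** We call the intervals
$$I_r\equiv(0,2^{-r}],\qquad J_r\equiv(1-2^{-r},1]\qquad(r\ge0)$$
*windows*, and we set $P_r\equiv J_{r-1}\setminus J_r$ for $r\ge1$. Thus $P_r$ has the same length as $J_r$ and immediately precedes it. The forecast $F(t)$ of total demand is
$$F_j(t)\equiv\begin{cases}\dfrac{D_j(I_r)}{b_j(I_r)},&t\in I_{r-1}\setminus I_r,\ r\ge2\quad(\text{early period }r),\\[3mm] D_j(1-2^{-r})+D_j(P_r)\dfrac{b_j(J_r)}{b_j(P_r)},&t\in P_{r+1},\ r\ge1\quad(\text{late period }r),\end{cases}$$
and $F(1)\equiv D(1)$. With flat curves, the late forecast says that the time remaining will repeat the period just ended.

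A nominal demand vector $\bar\mu\ge0$ and a radius $\rho\in[0,\infty]$ provide an optional safeguard. Let $G_j(t)$ be the point of $[\bar\mu_j-\rho,\bar\mu_j+\rho]$ nearest to $F_j(t)$. In the $k$th problem we use $\bar\mu=k\mu$ and a radius $\rho_k$. The *free* policy has $\rho=\infty$, so that $G=F$ and no $\bar\mu$ is needed.

**The rule.** Let $S_j$ be the number of class $j$ requests approved so far minus the number refused. A class $j$ request at time $t$ is *approved* if
$$S_j\le g_j(c,G(t)),\tag{5}$$
and is *refused* otherwise. An approved request is sold if enough resources remain. It counts as approved in either case. The policy solves (1), always with the initial capacity, once in each period that contains a request.

We omit the superscript $\pi$ for this policy. Let $\tilde N$ count the approvals, and define
$$y\equiv x(c,D(1)),\qquad Z_j(t)\equiv D_j(1)-D_j(t),\qquad\eta_j(t)\equiv|g_j(c,G(t))-g_j(c,D(1))|.$$
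The next lemma says that a forecast error is harmless while enough requests remain to correct it.

**LEMMA 2.** *On every sample path:*

(i) *for each $j$ and $0\le s\le s'\le1$, with an empty supremum read as zero,*
$$|\tilde N_j-y_j|\le D_j(s)+Z_j(s')+\tfrac12+\tfrac12\sup_{s<t\le s'}\big(\eta_j(t)-Z_j(t)\big)^+;$$

(ii) $L\le C(1+\|\tilde N-y\|)$.

PROOF. (i) If no class $j$ request is approved in $(s,s']$, at most $D_j(s)$ are approved by time $s'$. Otherwise, let the last such approval occur at time $t$. Just after it, at most $D_j(t)$ class $j$ requests have been handled, and (5) gives
$$S_j\le 2y_j-D_j(1)+\eta_j(t)+1.$$
Twice the number of approvals equals $S_j$ plus the number handled. It is therefore at most $2y_j+1+\eta_j(t)-Z_j(t)$. At most $Z_j(s')$ approvals occur after $s'$, which proves the bound for $\tilde N_j-y_j$.

Just after a refusal at time $t$, we have $-S_j\le D_j(1)-2y_j+\eta_j(t)+1$. The same argument therefore bounds the number of refusals minus $D_j(1)-y_j$. That difference equals $y_j-\tilde N_j$.

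(ii) Let $\bar a$ be the largest entry of $A$. If an approved class $j$ request is not sold, some resource $i$ has $a_{ij}>0$ and $(AN)_i>c_i-\bar a$. Since $Ay\le c$ and $N\le\tilde N$,
$$a_{ij}(\tilde N_j-N_j)\le(A\tilde N)_i-(AN)_i\le\bar a\,(n\|\tilde N-y\|+1).$$
Now use $L=f\cdot(y-\tilde N)+f\cdot(\tilde N-N)$. □

## 4. ASYMPTOTIC RESULTS

We first bound the regret on each sample path. Let $u\ge0$ be a nonzero vector with $u_j>0$ for every class that has a request. Let $u_{\min}$ and $u_{\max}$ be its smallest and largest positive entries. Set
$$\alpha\equiv\frac{\gamma^3}{8K+1},\qquad\epsilon\equiv\alpha u_{\min},\qquad\Delta(B)\equiv\max_j|D_j(B)-u_jb_j(B)|,$$
and
$$W(u)\equiv\sup\{\Delta(B):B\text{ is a window and }\Delta(B)>\epsilon|B|\}.$$
Short windows $I_r$ are empty and hence qualify, so $0<W(u)<\infty$. The policy does not use $u$, so we may choose it after seeing the path.

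**PROPOSITION 1.** *Let $X\equiv(\|D(1)-\bar\mu\|-\rho)^+$, with $X=0$ for the free policy. On every sample path and for every $c$,*

(i) $L\le C(1+\rho+\|D(1)-\bar\mu\|)$, *and*

(ii) $L\le C\big(1+(u_{\max}/u_{\min})W(u)+X\big)$.

PROOF. We have $\eta_j(t)\le K(\rho+\|D(1)-\bar\mu\|)$, so (i) follows from Lemma 2 with $s=0$ and $s'=1$.

For (ii), write $W=W(u)$. Every window satisfies $\Delta(B)\le\max\{\epsilon|B|,W\}$. Projection on an interval is nonexpansive, so
$$\eta_j(t)\le K\|F(t)-D(1)\|+KX.$$
Classes without requests have $\tilde N_j=y_j=0$. Fix any other class $j$, and note that $\gamma u_j-\epsilon\ge8K\gamma^{-2}\epsilon$.

In late period $r$, put $\theta_i=b_i(J_r)/b_i(P_r)\le\gamma^{-2}$. For each class $i$,
$$F_i(t)-D_i(1)=\theta_i[D_i(P_r)-u_ib_i(P_r)]-[D_i(J_r)-u_ib_i(J_r)].$$
Hence
$$\|F(t)-D(1)\|\le\gamma^{-2}\big(\Delta(J_{r-1})+2\Delta(J_r)\big)\le\gamma^{-2}(4\epsilon2^{-r}+3W).$$
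Also,
$$Z_j(t)\ge D_j(J_{r+1})\ge(\gamma u_j-\epsilon)2^{-r-1}-W\ge4K\gamma^{-2}\epsilon2^{-r}-W.$$
Thus $\eta_j(t)-Z_j(t)\le(3K\gamma^{-2}+1)W+KX$. This also holds at $t=1$.

Let $q$ be the largest positive integer with $\epsilon2^{-q}\ge W$, and let $q=1$ if there is none. In early period $r\le q$, the windows $I_r$, $I_0$, and $J_1$ all satisfy $\Delta(B)\le\epsilon|B|$. Therefore $\|F(t)-D(1)\|\le2\epsilon/\gamma$, while $Z_j(t)\ge D_j(J_1)\ge4K\gamma^{-2}\epsilon$. So $\eta_j(t)-Z_j(t)\le KX$.

Finally, $\epsilon2^{-q}<2W$ gives $D_j(2^{-q})\le2W(1+u_j/(\gamma\epsilon))$. Apply Lemma 2 with $s=2^{-q}$ and $s'=1$. □

Part (i) recovers Cooper's theorem. It requires no relation between the booking curves and the actual timing of demand.

**COROLLARY 1.** *If (3) holds and $\rho_k=o(k)$, then $k^{-1}R^{(k)}$ and $\beta R^{(k)}/v^{(k)}$ converge to $\beta$ in distribution and in mean.*

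PROOF. By (i), $L^{(k)}/k\to0$ in probability. The function $V(c,\cdot)$ is continuous and bounded, so $V(c,k^{-1}D^{(k)}(1))$ and $R^{(k)}/k$ tend to $\beta$ in probability and in mean. By (2), $v^{(k)}/k\to\beta$, and $\beta>0$. □

Our first main result removes the normalization.

**PROPOSITION 2.** *Let demand be generated by any stationary $\xi$ of finite intensity. The free policy satisfies*
$$\lim_{x\to\infty}\ \sup_{k\ge1}\ \sup_{c>0}\ P(L^{(k)}>x)=0.$$
*With a safeguard, the bound obtained for $P(L^{(k)}>x)$ increases by at most $P(\|D^{(k)}(1)-k\mu\|>\rho_k)$.*

PROOF. Invariance of $\Lambda$ gives
$$E[\xi_j(-s,s];\,\Lambda_j=0]=2sE[\Lambda_j;\,\Lambda_j=0]=0.$$
So, almost surely, a class with $\Lambda_j=0$ has no requests. On $\{\Lambda=0\}$ the regret is zero. Elsewhere we may take $u=k\Lambda$.

Let $U^+$ be the supremum of $|\xi_j(0,s]-s\Lambda_j|$ over those pairs $(j,s)$, $s>0$, for which it exceeds $\alpha\gamma\Lambda_{\min}s$. Define $U^-_k$ in the same way from $\xi_j(k-s,k]$. By (4) and stationarity, only a bounded set of values $s$ qualifies. Hence both variables are almost surely finite.

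The class $j$ count in a window $B$ is $\xi_j(0,s]$ or $\xi_j(k-s,k]$, where $s=kb_j(B)\le k|B|/\gamma$. Therefore $W(k\Lambda)\le U^++U_k^-$. On $\{X=0\}$, Proposition 1 gives
$$L^{(k)}\le C\Big(1+\frac{\Lambda_{\max}}{\Lambda_{\min}}U^++\frac{\Lambda_{\max}}{\Lambda_{\min}}U^-_k\Big).$$
By stationarity, the law of each term on the right depends on neither $k$ nor $c$. □

Revenue therefore inherits every limit law of the hindsight value on a diverging scale.

**COROLLARY 2.** *In the setting of Proposition 2, the free policy has $R^{(k)}/k\to V(c,\Lambda)$ in probability. Suppose also that $(D^{(k)}(1)-k\mu)/\sigma_k\xrightarrow{\mathcal D}Y$, where $\sigma_k\to\infty$ and $\sigma_k=o(k)$. Then*
$$\frac{R^{(k)}-k\beta}{\sigma_k}\xrightarrow{\mathcal D}\min_{z\in\mathcal Z}z\cdot Y,$$
*where $\mathcal Z$ is the set of demand-constraint multipliers at the optimal dual vertices of (1) for $d=\mu$.*

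PROOF. The first claim follows from (4) and Proposition 2. By duality, $V(c,d)=\beta+\min_{z\in\mathcal Z}z\cdot(d-\mu)$ for $d\ge0$ near $\mu$. So the hindsight value has the stated limit, and $L^{(k)}/\sigma_k\to0$ in probability. □

The limit $Y$ need not be Gaussian. No policy has a stochastically larger limit, because none earns more than the hindsight value.

We turn to expected regret. The next result does not assume stationarity.

**PROPOSITION 3.** *Let $p\ge1$, $0<H<1$, and $\mu\ne0$. Suppose that $ED_j^{(k)}(B)=k\mu_jb_j(B)$ for all windows, and that*
$$E|D_j^{(k)}(B)-k\mu_jb_j(B)|^p\le M(k|B|)^{pH}\quad\text{whenever }k|B|\ge1.\tag{6}$$
*Then the free policy has $EL^{(k)}=O(h(k))$, uniformly in $c$, where*
$$h(k)\equiv\begin{cases}1,&p(1-H)>1,\\ \log(ek),&p(1-H)=1,\\ k^{1-p(1-H)},&p(1-H)<1.\end{cases}$$
*If $p(1-H)>1$, the bound also holds with the safeguard $\rho_k=k/\log(ek)$.*

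PROOF. Take $u=k\mu$, and bound $W(u)$ by the sum over windows of $\Delta(B)1(\Delta(B)>\epsilon|B|)$. Put $s=k|B|$. If $s<1$, the term has mean at most $2s\sum_j\mu_j/\gamma$. If $s\ge1$, its mean is at most
$$\frac{E\Delta(B)^p}{(\alpha\mu_{\min}s)^{p-1}}\le\frac{nM}{(\alpha\mu_{\min})^{p-1}}\,s^{1-p(1-H)}.$$
Sum over $s=2^{-r}k$ and apply Proposition 1(ii). For the last claim, $EX\le nMk^{pH}\rho_k^{1-p}$, which is bounded. □

Poisson demand satisfies (6) with $p=4$ and $H=1/2$. So one safeguarded policy has bounded expected regret for Poisson demand with the given curves, and is asymptotically optimal for every sequence satisfying (3).

Our second main result assumes no rate of convergence at all.

**PROPOSITION 4.** *Let the curves be flat and let demand be generated by a stationary $\xi$. Put $\nu=\sum_j\xi_j(0,1]$, and suppose that $M_\xi\equiv E[\nu\log(e+\nu)]<\infty$. For every $c$, the free policy satisfies*
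$$\sum_{i\ge0}\frac{EL^{(2^i)}}{2^i}\le C(1+M_\xi)\qquad\text{and}\qquad\int_1^\infty\frac{EL^{(k)}}{k^2}\,dk\le C(1+M_\xi),$$
*where $C$ depends only on $A$ and $f$.*

The proof rests on a second sample-path bound. Fix $c$ and $j$, and let $\mathcal L_j$ be the family from Lemma 1. For $a\in\mathbb R$, $w\ge0$, and $d\ge0$, define
$$\varphi(a,w)\equiv\max_{|z|\le2}\Big(za-\frac{wz^2}2\Big),\qquad\Phi_j(d)\equiv d_j\log d_j+\sum_{\ell\in\mathcal L_j}\varphi(\ell(d),d_j),$$
with $0\log0=0$. The function $\varphi$ is convex and 2-Lipschitz in each argument, so every summand of $\Phi_j$ is convex. If $d_j>0$, the maximizer $z_\ell(d)$ in $\varphi(\ell(d),d_j)$ is the ratio $\ell(d)/d_j$ truncated to $[-2,2]$.

For an interval $B$, let $\bar D(B)\equiv D^{(k)}(B)/(k|B|)$. If $B$ has halves $B'$ and $B''$, let
$$\Gamma_j(B)\equiv\tfrac12\Phi_j(\bar D(B'))+\tfrac12\Phi_j(\bar D(B''))-\Phi_j(\bar D(B))\ge0.$$

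**LEMMA 3.** *With flat curves, the free policy in the $k$th problem satisfies, on every sample path,*
$$|\tilde N_j-y_j|\le\tfrac12+3\cdot10^6\,k\sum_{r\ge0}2^{-r/2}\big(\Gamma_j(I_r)+\Gamma_j(J_r)\big).$$

PROOF. Write $w(B)=\bar D_j(B)$ and $w_0=w(I_0)$. We may assume $w_0>0$. Put $\delta_r=10^{-3}2^{-r/4}$, so that $\sum_r\delta_r<0.0063$. Call $B\in\{I_r,J_r\}$ *calm* if $\Gamma_j(B)\le\delta_r^2w(B)$.

*Step 1: the halves of a calm window resemble it.* Let $B$ be calm with index $r$ and $w(B)>0$. Write the class $j$ rates of its halves as $(1\pm x)w(B)$. The term $d_j\log d_j$ contributes
$$\tfrac12w(B)\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big]\ge\tfrac12w(B)x^2$$
to $\Gamma_j(B)$. Hence $|x|\le\sqrt2\,\delta_r$.

For $d_j>0$ and $|z|\le2$, strong concavity in $z$ gives
$$\varphi(\ell(d),d_j)\ge z\ell(d)-\tfrac12d_jz^2+\tfrac12d_j(z-z_\ell(d))^2.$$
Apply this to both halves with $z=z_\ell(\bar D(B))$, and average. For either half $B'$, we obtain
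$$\tfrac14w(B')\big(z_\ell(\bar D(B'))-z_\ell(\bar D(B))\big)^2\le\Gamma_j(B).$$
Since $w(B')\ge w(B)/2$, the two values of $z_\ell$ differ by at most $3\delta_r$.

Let $q$ be the smallest index for which $I_q$ or $J_q$ is not calm. It is finite, because $I_r$ is eventually empty while calmness keeps $w(I_r)$ positive. Suppose for now that $q\ge1$. Let $\mathcal S$ consist of $\bar D(I_0)$ and the vectors $\bar D(B')$, where $B'$ is a half of $I_r$ or $J_r$ with $r<q$. Accumulating the changes above gives, for all $d\in\mathcal S$ and $\ell\in\mathcal L_j$,
$$|d_j-w_0|\le0.01w_0,\qquad|z_\ell(d)-z_\ell(\bar D(I_0))|\le0.02.\tag{7}$$

*Step 2: the relevant affine pieces are almost constant.* Let $\mathcal H$ be the convex hull of $\mathcal S$. We claim that if $|\ell(d'')|\le d''_j$ for some $d''\in\mathcal H$, then
$$|\ell(d)-\ell(d')|\le w_0/10\qquad\text{for all }d,d'\in\mathcal H.\tag{8}$$
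The ratio $\ell(d'')/d''_j$ is a weighted average of the ratios $\ell(d)/d_j$ over $\mathcal S$. So one of these ratios is at most $1$, and one is at least $-1$. By (7), all their truncations lie in $[-1.04,1.04]$, so no truncation takes place. Moreover, $z_0\equiv z_\ell(\bar D(I_0))$ satisfies $|z_0|\le1.02$. For $d\in\mathcal S$,
$$|\ell(d)-z_0w_0|\le0.02\,d_j+1.02\,|d_j-w_0|<0.05\,w_0.$$
This bound extends to $\mathcal H$ by convexity, and (8) follows.

*Step 3: $\eta_j(t)\le Z_j(t)$ for $2^{-q}<t\le1-2^{-q}$.* This range consists of the early periods $2\le r\le q$ and the late periods $1\le r<q$.

In early period $r$, we have $F(t)/k=\bar D(I_r)\in\mathcal S$. In late period $r$,
$$F(t)/k=\sum_{i=1}^r2^{-i}\bar D(P_i)+2^{-r}\bar D(P_r)\in\mathcal H.$$
In both cases, Lemma 1 and homogeneity supply an $\ell$ to which (8) applies and for which
$$\eta_j(t)\le k\,|\ell(F(t)/k)-\ell(\bar D(I_0))|.$$

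In an early period, this gives $\eta_j(t)\le kw_0/10$, whereas $Z_j(t)\ge D^{(k)}_j(J_1)\ge0.99kw_0/2$. In late period $r$,
$$F(t)/k-\bar D(I_0)=2^{-r}\big(\bar D(P_r)-\bar D(J_r)\big).$$
So $\eta_j(t)\le2^{-r}kw_0/10$, whereas $Z_j(t)\ge D_j^{(k)}(J_{r+1})\ge0.99\cdot2^{-r-1}kw_0$.

*Step 4: the remaining requests.* Step 3 and Lemma 2(i) give
$$|\tilde N_j-y_j|\le\tfrac12+D^{(k)}_j(I_q)+D^{(k)}_j(J_q).$$
This is also trivially true when $q=0$. The two counts are equal if $q=0$, and otherwise they are within a factor of two by (7). Their sum is thus at most $3D_j^{(k)}(B)$, where $B\in\{I_q,J_q\}$ is not calm. Finally,
$$D_j^{(k)}(B)=2^{-q}k\,w(B)\le2^{-q}k\,\delta_q^{-2}\,\Gamma_j(B)=10^6k\,2^{-q/2}\,\Gamma_j(B).\qquad\square$$

PROOF OF PROPOSITION 4. Define
$$\psi_j(s)\equiv E\Phi_j\big(s^{-1}\xi(0,s]\big)-\Phi_j(\lambda).$$
By Jensen's inequality and stationarity, $0\le\psi_j(2s)\le\psi_j(s)$. We first show that, for $k_0\in[1,2]$ and $r\ge0$,
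$$\psi_j(2^{-r-1}k_0)\le C(1+r)(1+M_\xi).\tag{9}$$

Let $s=2^{-r-1}k_0$. The terms involving $\varphi$ are Lipschitz in $d$, with constants depending only on $A$. They contribute at most $CE\|s^{-1}\xi(0,s]-\lambda\|\le2CE\nu$.

For the remaining term, let $Q=\xi_j(0,s]$ and $Q_0=\xi_j(0,k_0]$. The function $x\log x$ is superadditive, so $2^{r+1}E[Q\log Q]\le E[Q_0\log Q_0]$. The count $Q_0$ is at most a sum of two variables distributed as $\nu$. Convexity of $x\log(e+x)$ then gives $E[Q_0\log Q_0]\le4M_\xi$. Hence
$$E\big[(Q/s)\log(Q/s)\big]-\lambda_j\log\lambda_j\le4M_\xi+(r+1)\lambda_j\log2+1/e.$$
Since $\lambda_j\le E\nu\le M_\xi$, this proves (9). In particular, every $\psi_j(s)$ is finite.

By stationarity, $\Gamma_j(I_r)$ and $\Gamma_j(J_r)$ both have mean $\psi_j(2^{-r-1}k)-\psi_j(2^{-r}k)$. Lemmas 2(ii) and 3 now yield
$$\frac{EL^{(k)}}k\le\frac Ck+C\sum_j\sum_{r\ge0}2^{-r/2}\big[\psi_j(2^{-r-1}k)-\psi_j(2^{-r}k)\big].$$
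The functions $\psi_j$ do not depend on $k$. Summing over $k=2^ik_0$, $i\ge0$, makes each bracket telescope, so
$$\sum_{i\ge0}\frac{EL^{(2^ik_0)}}{2^ik_0}\le C+C\sum_j\sum_{r\ge0}2^{-r/2}\psi_j(2^{-r-1}k_0)\le C(1+M_\xi).$$
Take $k_0=1$ for the series. Integrate against $dk_0/k_0$ over $[1,2]$ for the integral. □

If $\lambda\ne0$, Corollary 2 and bounded convergence give $ER^{(k)}/k\to EV(c,\Lambda)>0$. By (2), the relative gaps $1-ER^{(k)}/v^{(k)}$ are then summable along large powers of two. Cooper's theorem says only that the corresponding gaps of his policy tend to zero.

For bounded arrival counts, the bound in Proposition 4 is the same for all processes. It applies, for instance, to any fixed record of requests that is repeated periodically and entered at a uniform random time.

## 5. CAN ANY POLICY DO BETTER?

The free policy knows nothing about the law of demand. The following example shows that full knowledge would not improve Propositions 3 and 4 in the worst case.

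**Example 1.** Take $A=(1,1)$, $f=(2,1)$, $c=5/2$, and flat curves. Draw $T$ from any distribution on $\{4,8,16,\dots\}$. Cut the line into cycles of length $2T$, with a uniform random phase. In each cycle, an independent fair coin marks one of the two halves as *busy*.

Class 1 requests arrive only in busy halves, at offsets $\frac18,\frac38,\frac58,\dots$ from the start of the half. Class 2 requests arrive at offsets $\frac12,\frac32,\dots$ from the start of each cycle. The process $\xi$ is stationary and has at most five requests per unit of time. For every $s>0$,
$$|\xi_1(0,s]-2s|\le\min\{2s,4T\}+1,\qquad|\xi_2(0,s]-s|\le1.\tag{10}$$
Thus (3) holds with $\mu=(2,1)$.

**PROPOSITION 5.** *In Example 1, every policy $\pi$, including one that is randomized and knows the law of demand, satisfies*
$$EL^{\pi(k)}\ge\tfrac18E[T;\ T\le k/16].\tag{11}$$
*Consequently:*

(i) *For any nonnegative $(a_i)_{i\ge6}$ with $\sum a_i\le1$, there is a law of $T$ under which every policy has $2^{-i}EL^{\pi(2^i)}\ge a_i/128$ for all $i\ge6$.*

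(ii) *For any $p\ge1$ and $0<H<1$, there is a law of $T$ under which (6) holds for some $M$, and every policy has $EL^{\pi(k)}$ at least a positive constant times $h(k)$ for all $k\ge64$.*

PROOF. Measure time on the scale of $\xi$, so that the horizon is $(0,k]$. Condition on $T\le k/16$. By (10), the total demands satisfy $D_1\le kc\le D_1+D_2$. The hindsight value is therefore $kc+D_1$, and
$$L^\pi=(kc-N_1^\pi-N_2^\pi)+(D_1-N_1^\pi),$$
where both terms are nonnegative.

With probability $1/4$, the last cycle to begin before $k$ begins at $k-s$ with $T/2\le s\le T$. Condition on $T$, such a phase, the earlier coins, and the policy's randomization. Let $\kappa$ be $kc$ minus the class 1 requests and the class 2 sales up to time $k-s$. The last coin is still fair, and there are two cases.

- If the first half of this cycle is busy, at least $4s-1$ class 1 requests remain. Then $D_1-N_1^\pi\ge4s-1-\kappa$.
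- Otherwise, no class 1 requests and at most $s+1$ class 2 requests remain. Then $kc-N_1^\pi-N_2^\pi\ge\kappa-s-1$.

The two regrets sum to at least $3s-2\ge T$. The conditional mean regret is thus at least $T/2$, and (11) follows.

For (i), choose $P(T=2^{i-4})\ge a_i$. For (ii), choose $P(T=2^i)$ proportional to $2^{-ip(1-H)}$ for $i\ge2$. Summing geometric series gives $E\min\{s,T\}^p=O(s^{pH})$ for $s\ge1$, so (10) and stationarity imply (6). The right side of (11) is a positive constant times
$$\sum_{4\le2^i\le k/16}2^{i(1-p(1-H))},$$
which has order $h(k)$. □

Take $a_i$ proportional to $i^{-1-\delta}$, with $\delta>0$. Then (11) shows that stationary demand can force expected regret of order $k/(\log k)^{1+\delta}$ at every large $k$. In particular, Proposition 2 cannot be strengthened to a bound on the mean. On the other hand, Proposition 4 shows that no process it covers can force order $k/\log k$ at every large $k$.

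The fixed allocation has no such guarantee. In Example 1 it sells at most $k/2$ units to class 2. Given $T\ge2k$, the horizon lies inside a half that is not busy with probability at least $1/4$, and the hindsight value is then at least $k-1$. For $k\ge2$, the expected regret of the fixed allocation is therefore at least
$$\tfrac14(k/2-1)\,P(T\ge2k).$$
After division by $k$, this can tend to zero as slowly as we please.

## 6. CONCLUSIONS

Stationarity and finite intensity suffice for regret that is bounded in probability, and the policy that achieves it needs no demand rates. With a logarithmic moment and flat booking curves, the same policy has relative expected regret that is summable over doublings of the problem size. Example 1 shows that summability is the exact worst-case guarantee, and that the rates under moment conditions are optimal.

Three limitations remain. The constants depend on the conditioning of $A$ and have not been optimized. The lower bounds concern regret against hindsight, not the smaller gap to the optimal policy. We also do not know whether the logarithmic moment in Proposition 4 can be dropped.
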